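# BOUNDARY GEOMETRY AND SHARP CONVERGENCE RATES OF THE PENALTY METHOD FOR CONVEX MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the weak efficient sets $S(t)$ of the penalized problems approach the weak efficient set $S$ of a multiobjective problem on a closed convex set $D\subseteq\mathbb R^k$. Suppose that the penalty is convex and differentiable and that the penalized problems are unconstrained. We prove two characterizations that involve no coercivity. Every solvable convex problem has solvable penalized problems for large $t$ if and only if the boundary of $D$ contains no ray. Every weak efficient solution of every convex problem is a limit of penalized solutions if and only if this boundary contains no segment. For locally Lipschitz, explicitly quasiconvex objectives whose penalized components are level-bounded, we bound the Hausdorff distance between $S(t)$ and $S$ in terms of the caps of $D$. For compact $D$ and convex objectives with Lipschitz constants below $L$, we find the worst case of this distance exactly. For the squared distance penalty on a ball of radius $R$, with $k\ge2$, it is asymptotic to $(\sqrt2-1)\sqrt{RL/t}$.

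2020 Mathematics Subject Classification: 90C29, 90C25, 90C31, 52A20.

Keywords and phrases: multiobjective optimization, penalty function, weak efficient solution, Hausdorff distance, strictly convex set.

## 1. Introduction

The exterior penalty method removes the constraint $x\in D$ from a multiobjective problem by adding a term $tP$ to each objective, where $P$ vanishes exactly on $D$. One would like the weak efficient sets $S(t)$ of the penalized problems to reproduce the whole weak efficient set $S$ as $t\to+\infty$, and to know how fast they do so.

The method was studied for vector problems by White [20]. Luong and An [12, Theorem 3.5] treated convex differentiable objectives under a boundedness or coercivity condition. They proved that penalized solutions exist, that every sequence of them has a cluster point, and that all cluster points lie in $S$. For convex problems with cone constraints, Huang, Yang and Teo [7] obtained the existence and convergence of a path of penalized solutions when $S$ is merely nonempty and compact. They also showed that efficient values can be approached (see [7, 8]). Fukuda, Graña Drummond and Raupp analyzed scalarized penalty and barrier methods [4, 5], and asked in the barrier setting when the whole Pareto frontier can be generated. Qualitative stability under other perturbations is treated, for instance, in [11, 15].

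For scalar problems, rates of convergence of the solutions are known under second order conditions [16] or strong convexity of the objective [13, 14]. Without such assumptions, a penalty may select just one of many solutions [1]. Uniform convexity of $D$ is a classical substitute for strong convexity of the objective when the gradient stays away from zero [10]. For weighted sums of convex objectives, however, that proviso fails as soon as $S$ meets the interior of $D$.

We prove the following results for convex penalties.

1. For differentiable $P$, unconstrained penalized problems and convex objectives, we determine the sets $D$ on which $S\neq\emptyset$ always suffices for a bounded path of penalized solutions to exist. We also determine the sets on which every point of $S$ is always recovered. They are, respectively, the sets without boundary rays and those without boundary segments (Theorems 3.3 and 3.4). Unlike in [7, 12], $S$ may be unbounded.
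2. Under a level-boundedness condition, and for locally Lipschitz, explicitly quasiconvex objectives, we estimate the Hausdorff distance between $S(t)$ and $S$ (Theorem 3.5). This theorem contains [12, Theorem 3.5], and it requires no error bound or strong convexity for the objectives. Theorem 3.6 gives a better estimate for convex objectives with Hölder gradients and the squared distance penalty.
3. For compact $D$, differentiable $P$ and unconstrained penalized problems, we give an exact formula for the worst error over Lipschitz convex objectives (Theorem 3.7). For penalties comparable to a power of the distance we find its order (Corollary 3.8). The order in Theorem 3.6 is also optimal (Theorem 3.9). These worst errors do not grow with the number of objectives.

We have not found these characterizations or sharp rates in the literature, even for one objective. Several of the tools are borrowed. Shifted maximum scalarizations are standard and appear in this context in [5]. Boundary rays go back to Gale and Klee [6], and were applied to duality gaps by Ernst and Volle [3]. Computing a worst case by convex interpolation is the idea of performance estimation [18].

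Section 2 collects definitions and known facts. Section 3 contains the results and an example, and Section 4 concludes.

## 2. Preliminaries

Throughout, $D\subseteq K\subseteq\mathbb R^k$ are nonempty closed convex sets and $f=(f_1,\dots,f_r):\mathbb R^k\to\mathbb R^r$ is continuous. We call $f$ convex if each $f_i$ is convex. The Euclidean projection of $y$ onto $D$ is $\pi(y)$, and $d(y)=\|y-\pi(y)\|$. The boundary of $D$ in $\mathbb R^k$ is $\partial D$, and the normal cone of $D$ at $x$ is $N(x)$.

We write $d_H$ for the Hausdorff distance and put $a_+=\max\{a,0\}$. Segments have positive length, and the supremum of an empty set of lengths is $0$. The notation $A(t)\asymp B(t)$ means that $A(t)/B(t)$ lies between two positive constants for large $t$.

**Definition 2.1.** A point $x\in D$ is a *weak efficient solution* of $\mathrm{MOP}(D,f)$ if no $y\in D$ satisfies $f_i(y)<f_i(x)$ for all $i$. These points form a closed set $S$.

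A *penalty function* is here a convex function $P:\mathbb R^k\to[0,+\infty)$ with zero set $D$. For $t>0$, let $S(t)$ be the weak efficient set of $(f_1+tP,\dots,f_r+tP)$ on $K$.

One example is $P=d^2$, with $\nabla P(y)=2(y-\pi(y))$. Another, for $D=\{x:\varphi_j(x)\le0,\ j=1,\dots,m\}$ with convex $\varphi_j$, is
$$P=\sum_{j=1}^m(\varphi_j)_+^2. \tag{2.1}$$
Under Slater's condition, (2.1) lies between two positive multiples of $d^2$ on each bounded set. The upper bound follows from local Lipschitz continuity. For the lower bound, let $\varphi=\max_j\varphi_j$ and $\varphi(a)<0$. Convexity along $[y,a]$ then gives $d(y)\le\|y-a\|\,\varphi(y)_+/|\varphi(a)|$.

**Definition 2.2.** A function $g$ is *explicitly quasiconvex* if $g(z)\le\max\{g(x),g(y)\}$ for every $z$ in an open segment $(x,y)$, with strict inequality when $g(x)\ne g(y)$. It is *level-bounded on $K$* if all sets $\{z\in K:g(z)\le c\}$ are bounded.

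Convex functions are explicitly quasiconvex, and so are nonconvex functions such as $\log(1+\|x\|)$.

**Theorem 2.3** ([12, Theorem 3.4]). *If $t_n\uparrow+\infty$ and $x^{(n)}\in S(t_n)$, then all cluster points of $\{x^{(n)}\}$ belong to $S$.*

**Theorem 2.4.** *Let $f$ be convex.*

(1) ([9, Chapter 5]) *A point is weak efficient for $f$ on a convex set if and only if it minimizes $\sum_i\lambda_if_i$ on that set for some $\lambda\in\mathbb R^r_+$ with $\sum_i\lambda_i=1$.*

(2) ([2]) *$S$ is nonempty and compact if and only if each $\operatorname{argmin}_Df_i$ is nonempty and compact.*

Our estimates use the following variant of the inverse modulus of convexity.

**Definition 2.5.** For compact $A\subseteq D$ and $h\ge0$, the *cap modulus* is
$$\omega_A(h)=\sup\{\|z-x\|:\ x\in A,\ z\in D,\ \nu\in N(x),\ \|\nu\|=1,\ \langle\nu,x-z\rangle\le h\}.$$
If $D$ is compact, we write $\omega=\omega_D$.

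We call $D$ *$R$-convex* (compare [19]) if
$$\langle\nu,x-z\rangle\ge\frac{\|z-x\|^2}{2R}\qquad\text{for all }x,z\in D\text{ and unit }\nu\in N(x). \tag{2.2}$$
A ball of radius $R$ is an example. For such sets, $\omega_A(h)\le\sqrt{2Rh}$.

**Lemma 2.6.** *Let $A\subseteq D$ be compact.*

(1) *$\omega_A$ is nondecreasing, and $\omega_A(\theta h)\ge\theta\,\omega_A(h)$ for $0<\theta\le1$.*

(2) *$\omega_A(0)$ is the supremum of the lengths of the segments in $\partial D$ with an endpoint in $A$. Moreover, $\omega_A(h)\to\omega_A(0)$ as $h\downarrow0$.*

**Proof.** Monotonicity is clear, and the inequality in (1) follows on replacing $z$ by $x+\theta(z-x)$.

A segment of $D$ lies in $\partial D$ exactly when it lies in a supporting hyperplane, as one sees by supporting $D$ at its midpoint. This identifies $\omega_A(0)$.

Suppose that $\omega_A(0)<\rho<\lim_{h\downarrow0}\omega_A(h)$. There are then $x_j\in A$, unit $\nu_j\in N(x_j)$ and $z_j\in D$ with $\langle\nu_j,x_j-z_j\rangle\to0$ and $\|z_j-x_j\|\ge\rho$. Moving $z_j$ toward $x_j$, we may assume that $\|z_j-x_j\|=\rho$. Since $N$ has a closed graph, a convergent subsequence gives $\omega_A(0)\ge\rho$, a contradiction. □

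## 3. The Penalty Method and the Boundary of the Feasible Region

We begin by reducing both vector problems to a common family of scalar problems.

### 3.1. The penalized problems

For $z\in K$, put
$$g_z(x)=\max_{1\le i\le r}\,[f_i(x)-f_i(z)].$$
The same term $tP$ is added to each objective, so Definition 2.1 gives directly
$$\operatorname{argmin}_Dg_z\subseteq S,\qquad \operatorname{argmin}_K(g_z+tP)\subseteq S(t), \tag{3.1}$$
$$z\in S\Rightarrow z\in\operatorname{argmin}_Dg_z,\qquad z\in S(t)\Rightarrow z\in\operatorname{argmin}_K(g_z+tP). \tag{3.2}$$

The next two lemmas are of a known type (compare [7]). We prove them in the form that we need.

**Lemma 3.1.** *Let $g:\mathbb R^k\to\mathbb R$ be convex, with $\operatorname{argmin}_Dg$ nonempty and bounded. Then $g+t_0P$ is level-bounded on $K$ for some $t_0>0$.*

**Proof.** Take $x\in\operatorname{argmin}_Dg$ and $\rho>0$ such that all minimizers are at distance less than $\rho$ from $x$. Let $\Sigma=\{z\in K:\|z-x\|=\rho\}$. The open sets $\{z:g(z)+tP(z)>g(x)\}$ increase with $t$ and cover the compact set $\Sigma$. Hence $g+t_0P\ge g(x)+\varepsilon$ on $\Sigma$ for some $t_0,\varepsilon>0$. By convexity,
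$$g(z)+t_0P(z)\ge g(x)+\varepsilon\|z-x\|/\rho\qquad\text{for }z\in K,\ \|z-x\|\ge\rho.\quad\square$$

We shall use the following condition.

**(H)** For some $t_0\ge0$, each $f_i+t_0P$ is level-bounded on $K$.

The hypothesis of [12, Theorem 3.5] is that $f$ is convex and differentiable, and that either $K$ is bounded or, for some $a\in D$,
$$\lim_{\|y\|\to+\infty,\ y\in K}\langle\nabla f_i(y),y-a\rangle>0,\qquad i=1,\dots,r. \tag{3.3}$$

**Lemma 3.2.** (1) *Under the hypothesis of* [12, Theorem 3.5], *condition* (H) *holds with $t_0=0$. It holds with some $t_0$ whenever $f$ is convex and $S$ is nonempty and bounded.*

(2) *Assume* (H), *fix $a\in D$, and let $t>t_0$. Then the sets of minimizers in* (3.1) *are nonempty, and $S$ and $S(t)$ lie in the compact set*
$$C=\bigcup_{i=1}^r\{z\in K:f_i(z)+t_0P(z)\le f_i(a)\}.$$

**Proof.** (1) If a convex $f_i$ is not level-bounded on $K$, then $K$ contains a ray from $a$ on which $f_i$ is nonincreasing [17, Section 8]. This is incompatible both with the boundedness of $K$ and with (3.3). The second claim follows from Theorem 2.4(2) and Lemma 3.1.

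(2) The continuous function $g_z+tP\ge f_1+t_0P-f_1(z)$ is level-bounded on $K$. It therefore attains its minimum on $K$ and on $D$. If $y\in S(t)$ or $y\in S$, then $f_i(y)+tP(y)\le f_i(a)$ for some $i$, so $y\in C$. □

### 3.2. The convergence theorems

The first theorem assumes neither (H) nor the boundedness of $S$.

**Theorem 3.3.** *Let $f$ be convex, let $x\in S$, and put $D_x=\{z\in D:f_i(z)\le f_i(x)\text{ for all }i\}$. Then $D_x\subseteq S$, and the following hold.*

(1) *If $D_x\cap\partial D$ contains no ray, then there is a bounded family $x(t)\in S(t)$, defined for all large $t$, whose cluster points as $t\to+\infty$ all lie in $D_x$.*

(2) *If $x$ lies on no segment in $D_x\cap\partial D$, then there is such a family with $x(t)\to x$.*

**Proof.** Let $g=g_x$. By (3.1) and (3.2), $\min_Dg=0$ and $D_x=\operatorname{argmin}_Dg\subseteq S$. If $x$ minimizes $g$ on $K$, it also minimizes $g+tP$ there, and we take $x(t)=x$.

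Otherwise $D_x\subseteq\partial D$, because a minimizer of the convex function $g$ in the interior of $D$ would be a global minimizer. In case (1), the closed convex set $D_x$ contains no ray, so it is bounded. In case (2), $D_x=\{x\}$. In both cases Lemma 3.1 applies. For $t>t_0$ we can thus choose $x(t)\in\operatorname{argmin}_K(g+tP)\subseteq S(t)$, and
$$g(x(t))+t_0P(x(t))\le g(x(t))+tP(x(t))\le g(x)=0.$$
Hence the family is bounded, $g(x(t))\le0$, and $P(x(t))\to0$. Its cluster points therefore lie in $D_x$. □

The conditions on the boundary cannot be weakened, whichever differentiable penalty is chosen.

**Theorem 3.4.** *Let $K=\mathbb R^k$, let $P$ be differentiable, and fix $r\ge1$.*

(1) *The set $\partial D$ contains no ray if and only if, for every convex $f$ with $S\ne\emptyset$, the sets $S(t)$ are nonempty for all large $t$. In that case each such $f$ admits a bounded family $x(t)\in S(t)$ whose cluster points lie in $S$.*

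(2) *The set $\partial D$ contains no segment if and only if, for every convex $f$, every $x\in S$ is the limit of a family $x(t)\in S(t)$ as $t\to+\infty$.*

*Both equivalences remain true for differentiable convex $f$. In* (2) *one may also require* (3.3).

**Proof.** The geometric conditions are sufficient by Theorem 3.3. For necessity, let $I\subseteq\partial D$ be a ray $a+\mathbb R_+e$ with $\|e\|=1$, or a segment $[a,b]$. Define, respectively,
$$\psi(z)=\|z-a\|-\langle e,z-a\rangle\qquad\text{or}\qquad\psi(z)=\|z-a\|+\|z-b\|-\|a-b\|.$$
In both cases $\psi$ is convex, Lipschitz and nonnegative, vanishes exactly on $I$, and is differentiable off $I$. So $\psi^2$ is convex and differentiable.

Take a unit normal $\nu$ of $D$ at a relative interior point of $I$. The function $u(z)=\langle\nu,z-a\rangle$ vanishes on $I$ and is nonpositive on $D$. Put
$$g=\psi^2-u,\qquad f=(g,\dots,g).$$
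Then $S=I$ and $S(t)=\operatorname{argmin}(g+tP)$. Since $\nabla P(a)=0$, we have $(g+tP)(a+\varepsilon\nu)=-\varepsilon+o(\varepsilon)$, whereas $g+tP\ge0$ on $\{u\le0\}$. Consequently
$$S(t)\subseteq\{u>0\}\qquad\text{for every }t>0. \tag{3.4}$$

Suppose that $I$ is a ray. For $s>0$, the points $(1-\theta)z+\theta(a+se/\theta)$ tend to $z+se$ as $\theta\downarrow0$. Convexity thus gives $P(z+se)\le P(z)$. In the direction $e$, the function $u$ is constant, and $\psi$ strictly decreases on $\{u>0\}$. By (3.4), $S(t)=\emptyset$ for every $t>0$.

Suppose that $I$ is a segment. The function $\psi$ can be affine on a segment only if the line of that segment passes through both $a$ and $b$. Hence $\psi$, and with it $g+tP$, is strictly convex on $\{u>0\}$. By (3.4), $S(t)$ has at most one point, so $a$ and $b$ cannot both be limits. Finally, $\langle\nabla g(y),y-a\rangle\ge g(y)-g(a)\to+\infty$ as $\|y\|\to+\infty$, which gives (3.3). □

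We turn to rates. By Lemma 3.2(1), the next theorem applies to every problem covered by [12, Theorem 3.5], and to every convex problem with $S$ nonempty and bounded.

**Theorem 3.5.** *Assume* (H), *and let each $f_i$ be locally Lipschitz and explicitly quasiconvex. Let $L$ be a Lipschitz constant of all $f_i$ on $C\cup\pi(C)$, and put*
$$h(t)=\max\{d(y):y\in C,\ tP(y)\le L\,d(y)\}.$$
*Then $S$ and $S(t)$, $t>t_0$, are nonempty. Every sequence $x^{(n)}\in S(t_n)$ with $t_n\uparrow+\infty$ has a cluster point, and all its cluster points lie in $S$. Moreover, $h(t)\to0$ and*
$$d_H(S(t),S)\le h(t)+\omega_S(h(t)),\qquad t>t_0. \tag{3.5}$$
*If $P\ge c\,d^\beta$ on $C$, with $c>0$ and $\beta>1$, then $h(t)\le(L/(ct))^{1/(\beta-1)}$.*

**Proof.** The claims on existence and cluster points follow from Lemma 3.2, (3.1) and Theorem 2.3. For $\varepsilon>0$, the ratio $P/d$ is bounded away from zero on the compact set $\{y\in C:d(y)\ge\varepsilon\}$. Hence $h(t)\to0$. The last claim is immediate from the definition of $h(t)$.

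Call $(x,y)$ a *pair for $g$* if $x\in\operatorname{argmin}_Dg$ and $y\in\operatorname{argmin}_K(g+tP)$. By (3.1), (3.2) and Lemma 3.2, the pairs for the functions $g_z$ lie in $S\times S(t)$, and they project onto both factors. If a pair has $y\in D$, then $g(x)=g(y)$, so both points solve both scalar problems and lie in $S\cap S(t)$. It therefore suffices to bound $\|x-y\|$ for pairs with $y\notin D$.

Take such a pair for $g=g_z$, and let $p=\pi(y)$. Since $y\in C$ and
$$tP(y)\le g(p)-g(y)\le L\,d(y),$$
we have $d(y)\le h(t)$. Also $g(y)\le g(x)-tP(y)<g(x)$.

We claim that $g<g(x)$ on $(x,y]$. Fix $i$ and let $\phi=f_i-f_i(z)$, so that $\phi(x)\le g(x)$ and $\phi(y)<g(x)$. If $\phi(x)=\phi(y)$, then $\phi\le\phi(y)<g(x)$ on $(x,y)$. Otherwise $\phi<\max\{\phi(x),\phi(y)\}\le g(x)$ there. The claim follows.

As $x$ minimizes $g$ on $D$, the convex sets $(x,y]$ and $D$ are disjoint. So there is a unit vector $\nu$ with $\langle\nu,w\rangle\le\langle\nu,w'\rangle$ for all $w\in D$ and $w'\in(x,y]$. Letting $w'\to x$ shows that $\nu\in N(x)$. Taking $w=x$ and $w'=y$ gives
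$$\langle\nu,x-p\rangle\le\langle\nu,y-p\rangle\le d(y). \tag{3.6}$$
Thus $\|x-p\|\le\omega_S(h(t))$ and $\|p-y\|\le h(t)$, which proves (3.5). □

By Lemma 2.6, the right side of (3.5) tends to zero when no segment of $\partial D$ meets $S$. If $D$ is $R$-convex and $P$ is given by (2.1) under Slater's condition, it is $O(t^{-1/2})$. Smoothness improves the rate when $P=d^2$.

**Theorem 3.6.** *Let $K=\mathbb R^k$ and $P=d^2$. Let $f$ be convex and differentiable, and assume* (H). *Suppose that $0<\alpha\le1$ and that, for all $i$, all $x\in S$ and all $z$ with $\|z-x\|\le1$,*
$$\|\nabla f_i(x)\|\le L,\qquad\|\nabla f_i(z)-\nabla f_i(x)\|\le M\|z-x\|^\alpha.$$
*Then, for $t>\max\{t_0,L/2\}$,*
$$d_H(S(t),S)\le\frac L{2t}+\omega_S\!\left(\frac{ML^\alpha}{(1+\alpha)(2t)^{1+\alpha}}\right).$$

**Proof.** We now use the weighted sums $g=\sum_i\lambda_if_i$ of Theorem 2.4(1). Each $f_i+tP$ is level-bounded and bounded below, so $g+tP$ is level-bounded and pairs for $g$ exist. As in the preceding proof, it suffices to bound $\|x-y\|$ for a pair with $y\notin D$.

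Write $y=p+su$ with $p=\pi(y)$, $s=d(y)>0$ and a unit vector $u\in N(p)$. By optimality, $v=-\nabla g(x)\in N(x)$ and $-\nabla g(y)=2tsu$. Monotonicity of $\nabla g$ gives
$$2ts^2\le2ts\langle u,y-x\rangle\le\langle v,y-x\rangle\le s\|v\|.$$
Hence $v\neq0$ and $s\le\|v\|/(2t)\le L/(2t)<1$.

We compare $y$ with $x+su$. Since $d(x+su)\le s=d(y)$, the minimality of $y$ forces $g(y)\le g(x+su)$. By convexity and the Hölder condition,
$$g(x)+\langle v,x-p\rangle-s\langle v,u\rangle\le g(y)\le g(x+su)\le g(x)-s\langle v,u\rangle+\frac{Ms^{1+\alpha}}{1+\alpha}.$$
With $\nu=v/\|v\|$, it follows that
$$\langle\nu,x-p\rangle\le\frac{Ms^{1+\alpha}}{(1+\alpha)\|v\|}\le\frac{M\|v\|^\alpha}{(1+\alpha)(2t)^{1+\alpha}}.$$
Since $\|v\|\le L$ and $\|x-y\|\le s+\|x-p\|$, the estimate follows. □

### 3.3. The worst-case error

In this subsection $D$ is compact with diameter $\delta>0$, $K=\mathbb R^k$, $P$ is differentiable, and $r\ge1$ and $L>0$ are fixed. The endpoints of a diameter lie in $\partial D$, so $\omega(\delta)=\delta$. By Lemma 2.6(1),
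$$\omega(h)\ge h\qquad\text{for }0\le h\le\delta. \tag{3.7}$$

Let $\gamma=\min\{P(y):d(y)=1\}>0$. By convexity, $P(y)\ge\gamma\,d(y)$ whenever $d(y)\ge1$. Let $\mathcal F$ be the class of convex maps $f:\mathbb R^k\to\mathbb R^r$ whose components have Lipschitz constants less than $L$. Each $f\in\mathcal F$ satisfies (H) with $t_0=L/\gamma$. For $t>L/\gamma$, define
$$E(t)=\sup_{f\in\mathcal F}d_H(S(t),S).$$

For $\tau>0$, call a triple $(x,y,v)$ *$\tau$-admissible* if $x\in D$, $y\in\mathbb R^k$, $v\in N(x)$ and
$$\|v\|<\tau,\qquad\|\nabla P(y)\|<\tau,\qquad\langle\nabla P(y),y-x\rangle<\langle v,y-x\rangle. \tag{3.8}$$
Let $\Gamma(\tau)$ be the supremum of $\|y-x\|$ over these triples. The function $\Gamma$ depends only on $D$ and $P$.

**Theorem 3.7.** *For every $t>L/\gamma$,*
$$E(t)=\Gamma(L/t).$$
*The value is unchanged if $f$ is required to be of class $C^\infty$, or if $d_H$ is replaced by either one-sided Hausdorff distance.*

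**Proof.** Put $\tau=L/t$. Let $f\in\mathcal F$, and let $(x,y)$ be a pair for some $g=g_z$, with $y\notin D$. The optimality conditions give $-t\nabla P(y)\in\partial g(y)$ and $-tv\in\partial g(x)$ for some $v\in N(x)$. Since $g$ has Lipschitz constant less than $L$, the first two inequalities of (3.8) hold. Monotonicity of $\partial g$ and convexity of $P$ give
$$\langle v,y-x\rangle\ge\langle\nabla P(y),y-x\rangle\ge P(y)>0.$$
After $v$ is multiplied by a number slightly greater than $1$, the triple is admissible. The reduction to pairs in the proof of Theorem 3.5 now shows that $E(t)\le\Gamma(\tau)$.

Conversely, let $(x,y,v)$ be admissible and put $w=\nabla P(y)$. Choose $c$ with $-\langle v,y-x\rangle<c<-\langle w,y-x\rangle$, and define
$$g(z)=t\max\{-\langle v,z-x\rangle+\varepsilon\|z-x\|,\ \ c-\langle w,z-y\rangle+\varepsilon\|z-y\|\}.$$
For small $\varepsilon>0$, we have $f=(g,\dots,g)\in\mathcal F$, the first term is the larger at $x$, and the second is the larger at $y$. Using $v\in N(x)$ and $P(z)\ge P(y)+\langle w,z-y\rangle$, we obtain
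$$\begin{aligned}g(z)&\ge g(x)+t\varepsilon\|z-x\|,&&z\in D,\\ (g+tP)(z)&\ge(g+tP)(y)+t\varepsilon\|z-y\|,&&z\in\mathbb R^k.\end{aligned} \tag{3.9}$$
Thus $S=\{x\}$ and $S(t)=\{y\}$, and both one-sided distances equal $\|y-x\|$.

For any $\sigma>0$, mollification gives a convex $C^\infty$ function within $\sigma$ of $g$, without increasing the Lipschitz constant. By (3.9), its constrained and penalized minimizers lie within $2\sigma/(t\varepsilon)$ of $x$ and $y$, respectively. Letting $\sigma\to0$ finishes the proof. □

**Corollary 3.8.** (1) *For every $t>L/\gamma$, $E(t)$ is at least $\omega(0)$, the greatest length of a segment in $\partial D$. Moreover, $E(t)\to\omega(0)$ as $t\to+\infty$.*

(2) *If $c\,d^\beta\le P\le c'd^\beta$ on $\{d\le1\}$, with $c,c'>0$ and $\beta>1$, then $E(t)\asymp\omega(t^{-1/(\beta-1)})$.*

(3) *If $P=d^2$ and $D$ is $R$-convex, then*
$$E(t)\le(\sqrt2-1)\sqrt{\frac{RL}t}+\frac L{2t},\qquad t>L.$$
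*If $D$ is a ball of radius $R$ and $k\ge2$, the ratio of the two sides tends to $1$.*

**Proof.** Let $\tau=L/t<\gamma$. We first bound $\Gamma(\tau)$ from above. In an admissible triple, $\langle v,y-x\rangle>\langle\nabla P(y),y-x\rangle\ge0$, so $v\ne0$ and $y\notin D$. Also
$$P(y)\le\langle\nabla P(y),y-\pi(y)\rangle<\tau\,d(y).$$
Hence $d(y)<1$, and $d(y)$ is at most
$$h_\tau=\max\{d(z):d(z)\le1,\ P(z)\le\tau\,d(z)\}.$$
By compactness, $h_\tau\to0$ as $\tau\to0$. Inequality (3.6) holds with $\nu=v/\|v\|$ and $p=\pi(y)$, so
$$\Gamma(\tau)\le h_\tau+\omega(h_\tau). \tag{3.10}$$

For a lower bound, let $h>0$, $0<\theta<1$ and $\Pi(h)=\max\{P(z):d(z)\le2h\}$. We claim that
$$\Pi(h)<(1-\theta)\tau h\quad\Longrightarrow\quad\Gamma(\tau)\ge\theta\,\omega(h). \tag{3.11}$$
Take $x,z,\nu$ as in the definition of $\omega(h)$, and put $y'=z+2h\nu$ and $y=x+\theta(y'-x)$. From $\langle\nu,z-x\rangle\ge-h$ and the convexity of $d$, we get
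$$\|y-x\|\ge\theta\|z-x\|,\qquad\langle\nu,y-x\rangle\ge\theta h,\qquad d(y')\le2h,\qquad d(y)\le2\theta h.$$
On the ball of radius $2(1-\theta)h$ about $y$ we have $0\le P\le\Pi(h)$. Hence $\|\nabla P(y)\|\le\Pi(h)/(2(1-\theta)h)<\tau$. Furthermore,
$$\langle\nabla P(y),y-x\rangle=\frac\theta{1-\theta}\langle\nabla P(y),y'-y\rangle\le\frac{\theta\,\Pi(h)}{1-\theta}<\tau\langle\nu,y-x\rangle.$$
So $(x,y,\tau'\nu)$ is admissible for $\tau'<\tau$ close to $\tau$, and (3.11) follows.

(1) The gradient of $P$ is continuous [17, Corollary 25.5.1] and vanishes on the compact set $D$. Hence $\Pi(h)=o(h)$, and (3.11) gives $\Gamma(\tau)\ge\theta\,\omega(0)$ for every $\theta<1$. The limit follows from (3.10) and Lemma 2.6(2).

(2) Here $h_\tau\le(\tau/c)^{1/(\beta-1)}$. Also, for small $\tau$, (3.11) applies with $\theta=1/2$ and $h$ a small fixed multiple of $\tau^{1/(\beta-1)}$. Now use (3.7), (3.10) and Lemma 2.6(1).

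(3) For an admissible triple, write $y=p+su$ with $p=\pi(y)$ and $s=d(y)$, and put $\nu=v/\|v\|$ and $\rho=\|p-x\|$. Then $2s<\tau$ and $2s\langle u,y-x\rangle<\tau\langle\nu,y-x\rangle$. Applying (2.2) at $p$ and at $x$ gives
$$\langle u,y-x\rangle\ge s+\frac{\rho^2}{2R},\qquad\langle\nu,y-x\rangle\le s-\frac{\rho^2}{2R}.$$
With $\sigma=2s/\tau\in(0,1)$, it follows that
$$\rho^2<R\tau\,\frac{\sigma(1-\sigma)}{1+\sigma}\le(\sqrt2-1)^2R\tau,$$
the maximum being attained at $\sigma=\sqrt2-1$. Since $\|y-x\|\le\rho+\tau/2$, the upper bound follows.

For the ball centered at the origin, take unit vectors $\nu,u$, and put $x=R\nu$, $y=(R+s)u$ and $\rho=R\|u-\nu\|$. Then $\|y-x\|\ge\rho$ and
$$\langle u,y-x\rangle=s+\frac{\rho^2}{2R},\qquad\langle\nu,y-x\rangle=s-\Big(1+\frac sR\Big)\frac{\rho^2}{2R}.$$
Let $2s=(\sqrt2-1)\tau$. The triple $(x,y,\tau'\nu)$ is admissible for some $\tau'<\tau$ whenever
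$$(\tau+2s+\tau s/R)\,\rho^2<2Rs(\tau-2s).$$
As $k\ge2$, every $\rho\in[0,2R]$ occurs. Hence $\Gamma(\tau)\ge(\sqrt2-1)\sqrt{R\tau}\,(1-O(\tau))$. □

Finally, we show that the order in Theorem 3.6 is optimal on every $D$ considered in this subsection.

**Theorem 3.9.** *Let $P=d^2$, $0<\alpha\le1$ and $M>0$. Let $E_\alpha(t)$ be the supremum of $d_H(S(t),S)$ over all convex differentiable $f$ such that each $\nabla f_i$ has norm at most $L$ on $D$ and is $\alpha$-Hölder with constant $M$ on $\mathbb R^k$. Then*
$$E_\alpha(t)\asymp t^{-1}+\omega(t^{-1-\alpha}).$$

**Proof.** Convex functions have affine minorants and $D$ is compact, so (H) holds with any $t_0>0$. The upper bound follows from Theorem 3.6 and Lemma 2.6(1).

Put $\ell=L/2$ and $s=\ell/(2t)$. If all $f_i$ equal one linear function of norm $\ell$, then each $y\in S(t)$ satisfies $2t\,d(y)=\ell$. Therefore $E_\alpha(t)\ge s$. Now set
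$$c=\min\Big\{\frac M8,\frac L{16\delta^\alpha}\Big\},\qquad\eta=\frac1{2\ell}\min\Big\{\frac{ts^2}4,\ c\Big(\frac s4\Big)^{1+\alpha}\Big\}.$$
Since $\eta\asymp t^{-1-\alpha}$, it suffices to prove that $E_\alpha(t)\ge\omega(\eta)/4$.

Take $x,z,\nu$ as in the definition of $\omega(\eta)$, and put $\rho=\|z-x\|$. We must show that $E_\alpha(t)\ge\rho/4$, so we may assume that $\rho>s$. Define
$$q=\nu-\frac s{\rho^2}(z-x),\qquad g(y)=-\ell\langle\nu,y-x\rangle+c\,\langle q,y-x\rangle_+^{1+\alpha}.$$
The function $g$ is convex. As $\|q\|\le2$, its gradient is $\alpha$-Hölder with constant $8c\le M$, and $\|\nabla g\|\le\ell+8c\delta^\alpha\le L$ on $D$. Thus $f=(g,\dots,g)$ belongs to the class. Also $g\ge0=g(x)$ on $D$, so $x\in S$.

At $y_0=z+s\nu$ we have $d(y_0)\le s$ and
$$\langle q,y_0-x\rangle=(1-s^2/\rho^2)\langle\nu,z-x\rangle\le0.$$
Using $\ell=2ts$, we get
$$(g+tP)(y_0)\le-\ell(s-\eta)+ts^2=-ts^2+\ell\eta.$$

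On the other hand, let $\|y-x\|\le\rho/4$ and $a=\langle\nu,y-x\rangle$. Then $d(y)\ge a_+$ and $\langle q,y-x\rangle\ge a-s/4$. Hence
$$(g+tP)(y)\ge-ts^2+t(s-a_+)^2+c\,(a-s/4)_+^{1+\alpha}\ge-ts^2+2\ell\eta,$$
as one checks separately for $a\le s/2$ and $a>s/2$. So $S(t)$ has no point within $\rho/4$ of $x$, and $E_\alpha(t)\ge\rho/4$. □

The extremal objectives above depend on $t$. In the next example a single problem with two linear objectives has an error of exact order $t^{-1/2}$. The example also shows that Theorem 3.6 does not extend to the penalty (2.1) under Slater's condition alone.

**Example 3.10.** Let $K=\mathbb R^3$, and describe the unit ball $D$ by the constraints
$$\varphi_1(z)=z_1^2+z_2^2+z_3^2-1\le0,\qquad\varphi_2(z)=z_1^2+z_3^2-1\le0,$$
the second of which is redundant. Take $P$ as in (2.1), and let
$$f_1(z)=-z_3,\qquad f_2(z)=-z_1-z_2-z_3.$$
The weighted sums are $-\langle(\lambda,\lambda,1),z\rangle$ with $0\le\lambda\le1$, so $S$ lies in the plane $z_1=z_2$.

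Given $t>0$, let $b>0$ solve $12tb^2\sqrt{1+5b^2/9}=1$, and put
$$y=\Big(\tfrac23b,\ b,\ \sqrt{1+5b^2/9}\Big).$$
Then $\varphi_1(y)=2b^2$ and $\varphi_2(y)=b^2$. Hence $t\nabla P(y)=(\lambda,\lambda,1)$ with $\lambda=8tb^3=2b/(3y_3)\in(0,1)$, and so $y\in S(t)$. Since $b\sim(12t)^{-1/2}$,
$$d_H(S(t),S)\ge\frac{|y_1-y_2|}{\sqrt2}=\frac{1+o(1)}{\sqrt{216\,t}}.$$
Together with Theorem 3.5, this gives $d_H(S(t),S)\asymp t^{-1/2}$. For the same problem with $P=d^2$, Theorem 3.6 gives the error $O(1/t)$.

## 4. Conclusion

For convex objectives, differentiable convex penalties and unconstrained penalized problems, the boundary of $D$ decides what the penalty method can guarantee. Coercivity can be dropped for all solvable problems exactly when there is no boundary ray. The whole weak efficient set is recovered for all problems exactly when there is no boundary segment. On a compact region with the squared distance penalty, the worst error has order $\omega(1/t)$ for Lipschitz objectives, and $t^{-1}+\omega(t^{-1-\alpha})$ for objectives with $\alpha$-Hölder gradients.

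Theorem 3.5 also covers a class of nonsmooth, nonconvex objectives, a direction suggested in [12]. Its estimate does not tend to zero when $S$ meets a boundary segment. By Corollary 3.8(1), no estimate that is uniform over Lipschitz convex objectives can tend to zero on a compact region with such a segment, if the penalty is convex and differentiable. All our rates concern exact solutions of the penalized problems. We leave open which constraint qualifications give the penalty (2.1) the faster rate of Theorem 3.6.

## References

[1] F. Alvarez, Absolute minimizer in convex programming by exponential penalty, J. Convex Anal. 7 (2000), 197-202.

[2] S. Deng, Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization, J. Optim. Theory Appl. 96 (1998), 123-131.

[3] E. Ernst and M. Volle, Zero duality gap for convex programs: a generalization of the Clark-Duffin theorem, J. Optim. Theory Appl. 158 (2013), 668-686.

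[4] E. H. Fukuda, L. M. Graña Drummond and F. M. P. Raupp, An external penalty-type method for multicriteria, TOP 24 (2016), 493-513.

[5] E. H. Fukuda, L. M. Graña Drummond and F. M. P. Raupp, A barrier-type method for multiobjective optimization, arXiv:1803.11379.

[6] D. Gale and V. Klee, Continuous convex sets, Math. Scand. 7 (1959), 379-391.

[7] X. X. Huang, X. Q. Yang and K. L. Teo, Characterizing nonemptiness and compactness of the solution set of a convex vector optimization problem with cone constraints and applications, J. Optim. Theory Appl. 123 (2004), 391-407.

[8] X. X. Huang, X. Q. Yang and K. L. Teo, Convergence analysis of a class of penalty methods for vector optimization problems with cone constraints, J. Global Optim. 36 (2006), 637-652.

[9] J. Jahn, Vector Optimization: Theory, Applications, and Extensions, Springer, Berlin, 2004.

[10] E. S. Levitin and B. T. Polyak, Constrained minimization methods, USSR Comput. Math. Math. Phys. 6(5) (1966), 1-50.

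[11] R. Lucchetti and E. Miglierina, Stability for convex vector optimization problems, Optimization 53 (2004), 517-528.

[12] D. X. Luong and T. V. An, Penalty functions for the multiobjective optimization problem, J. Math. Sci. Adv. Appl. 6(1) (2010), 177-192.

[13] K. Mishchenko and P. Richtárik, A stochastic penalty model for convex and nonconvex optimization with big constraints, arXiv:1810.13387.

[14] A. Nedić and T. Tatarenko, Convergence rate of a penalty method for strongly convex problems with linear constraints, arXiv:2004.13417.

[15] T. V. Nghi, L. N. Kien and N. V. Tuyen, On the existence and the stability of solutions in nonconvex vector optimization, arXiv:2502.17974.

[16] B. T. Polyak, The convergence rate of the penalty function method, USSR Comput. Math. Math. Phys. 11(1) (1971), 1-12.

[17] R. T. Rockafellar, Convex Analysis, Princeton Univ. Press, Princeton, 1970.

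[18] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017), 307-345.

[19] J.-P. Vial, Strong convexity of sets and functions, J. Math. Econom. 9 (1982), 187-205.

[20] D. J. White, Multiobjective programming and penalty functions, J. Optim. Theory Appl. 43 (1984), 583-599.
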